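# The Additive Dimension of the Frequency Spectrum Determines the Covering Numbers of PQC-induced Function Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

The output of a parameterized quantum circuit (PQC) is a trigonometric polynomial in its trainable parameters. Barthe et al. [BRGD25] conjectured that their circuits with logarithmically many parameters, which have polynomially many frequencies, admit polynomially sized ε-covers. Santolla [San26] disproved this and asked how covering numbers depend on the structure of the frequency spectrum.

We answer this question for every spectrum and every accuracy, up to absolute constants in the exponent. At fixed accuracy, the largest covering number of a class with spectrum $\Gamma$ is $2^{\Theta(\dim\Gamma)}$, where $\dim\Gamma$ is the size of the largest subset of $\Gamma$ with distinct subset sums. A spectrum therefore guarantees polynomial covers exactly when $\dim\Gamma=O(\log n)$, and random sampling then finds one. The same quantity determines the worst-case generalization error.

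The main step is a sharp estimate for the volume of a Bohr set in terms of additive dimension. It removes the logarithmic loss in the exponent of the classical estimate.

## Contents

1. Introduction
2. Preliminaries
3. A Lattice Model of the Spectrum
4. A Volume Bound for Bohr Sets
5. A Cover Lower Bound for the Frequency-Probe Family
6. Proof of the Main Theorem
7. Consequences for Learning
8. Conclusion

## 1 Introduction

### 1.1 Background

A PQC assigns a function $f_\alpha$ on the input space to each setting $\alpha$ of its $d$ parameters. If these functions have a small ε-net that can be listed, a learner can simply try every element of the net. Covering numbers thus decide whether this brute-force strategy is available. They also control how much data is needed to generalize.

For circuits built from Pauli rotations,

$$f_\alpha(x)=\sum_{\omega\in\Gamma}b_\omega(x)\,e^{2\pi i\,\omega\cdot\alpha}$$

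for a finite set $\Gamma\subset\mathbb Z^d$, the *frequency spectrum*. If each parameter is used at most $L$ times, then $\Gamma\subseteq[-L,L]^d$. Locality, symmetries and cancellations can make $\Gamma$ much smaller than this box. We determine which feature of $\Gamma$ governs the covering number.

### 1.2 Established bounds for PQC-induced Concept Classes

Counting gates gives covers of size $2^{O(d\log(dL/\varepsilon))}$ [CHC⁺22]. For $d=\log n$ and constant $L$ and $\varepsilon$, this is $n^{O(\log\log n)}$. Barthe et al. [BRGD25] learned this class in polynomial time by extracting Fourier coefficients. They asked whether a polynomial cover exists and can be found efficiently.

Santolla [San26] showed with his signed-probe family that the factor $\log\log n$ is necessary. Hence a spectrum of polynomial size does not guarantee a polynomial cover. He left open the relationship between the spectrum and the covering number. For frequencies in the data variable, bounds based on counting frequencies appear in [CGM⁺21].

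The answer uses a notion from additive combinatorics. A finite subset of $\mathbb Z^d$ is *dissociated* if its subset sums are distinct. The *additive dimension* $\dim\Gamma$ is the largest size of a dissociated subset of $\Gamma$. To account for the accuracy, for $0<\varepsilon\le1$ we put

$$\Gamma[\varepsilon]=\{2^i\omega:\ \omega\in\Gamma,\ i\in\mathbb Z,\ 1\le 2^i\le1/\varepsilon\},\qquad \dim_\varepsilon\Gamma=\dim\Gamma[\varepsilon].$$

For fixed $\varepsilon$, this is within a constant factor of $\dim\Gamma$. Throughout, a *spectrum* is a finite set $\Gamma=-\Gamma\subset\mathbb Z^d$ containing a nonzero vector, and observables have norm at most one.

**Theorem 1 (Covering Numbers of PQCs with a Given Spectrum).** *There is an absolute constant $C$ such that the following holds for every spectrum $\Gamma$ and every $0<\varepsilon\le1/8$.*

*(a) There is a set $A$ of at most $2^{C\dim_\varepsilon\Gamma}$ parameter vectors such that, for every PQC with spectrum in $\Gamma$, the functions $\{f_\beta:\beta\in A\}$ form an ε-net of its concept class in the supremum norm. For $0<\delta<1$, a set of $\lceil 2^{C\dim_\varepsilon\Gamma}\log(2/\delta)\rceil$ independent uniform parameter vectors has this property with probability at least $1-\delta$.*

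*(b) There is a two-qubit PQC with spectrum in $\Gamma$ whose concept class $\mathcal C$ satisfies*

$$\mathcal N(\mathcal C,L^2,\varepsilon)\ge2^{(\dim_\varepsilon\Gamma)/12}$$

*for the uniform distribution on a binary hypercube.*

For fixed $\varepsilon$, it follows that **all PQCs with spectrum in $\Gamma_n$ have covers of size $\mathrm{poly}(n)$ if and only if $\dim\Gamma_n=O(\log n)$.** This holds for any number of parameters and any frequency width.

The cube $\{0,1\}^d$ has additive dimension $\Theta(d\log d)$ [LY11], which explains the exponent in [San26]. By contrast, if all minors of the matrix of frequencies are $0$ or $\pm1$, Cramer's rule gives $\dim\Gamma\le d$. The conjecture of Barthe et al. is therefore true for such spectra.

The main difficulty is part (a). Let $\mu$ be the uniform probability measure on $\mathbb T^d=\mathbb R^d/\mathbb Z^d$, and let $\|t\|_{\mathbb T}$ be the distance from $t$ to the nearest integer. The *Bohr set* of $\Gamma$ with radius $\eta$ is

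$$B(\Gamma,\eta)=\{h\in\mathbb T^d:\ \|\omega\cdot h\|_{\mathbb T}\le\eta\ \text{ for all }\omega\in\Gamma\}.$$

**Theorem 2 (Volume of Bohr Sets).** *There is an absolute constant $C$ such that, for every spectrum $\Gamma$ and every $0<\eta\le1/8$,*

$$2^{-C\dim_\eta\Gamma}\le\mu(B(\Gamma,\eta))\le2^{-(\dim_\eta\Gamma)/8}.$$

*In particular, $\mu(B(\Gamma,\eta))\ge\eta^{O(\dim\Gamma)}$.*

Write $q=\dim\Gamma$. The classical argument expresses each frequency as a signed sum of at most $q$ elements of a maximal dissociated set. It gives $\mu(B(\Gamma,\eta))\ge(\eta/q)^q$; see [TV06, Chapter 4] and, for a recent use of the argument, [Shk22, Lemma 13]. When $q=\log n$, this again yields only $n^{O(\log\log n)}$. The loss is thus exactly the factor at issue in the conjecture.

Pisier [Pis83] and Bourgain [Bou85] related entropy to dissociated subsets in their characterizations of Sidon sets. There, $\dim\Gamma$ is proportional to $|\Gamma|$, whereas here $|\Gamma|$ may be exponential in $\dim\Gamma$. To our knowledge, the lower bound in Theorem 2 is new.

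Section 2 collects definitions and the results we cite. Section 3 shows that, up to bounded multiples, all frequencies are represented by vectors of bounded length in one lattice of rank $O(q)$. Section 4 uses the Voronoi cell of this lattice to prove Theorem 2. Section 5 adapts Santolla's construction to an arbitrary spectrum, and Section 6 deduces Theorem 1. Section 7 treats generalization and training.

## 2 Preliminaries

Logarithms are to base 2. We write $e(t)=e^{2\pi it}$, and $|v|$ for the Euclidean length of a vector.

### 2.1 PQC-induced concept classes and covering numbers

As in [BRGD25], a PQC $U_\alpha(x)$ consists of fixed gates, which may depend on the input $x\in\mathcal X$, and trainable gates $e^{\pm i\pi\alpha_jP}$, where $P$ is a Pauli string. With $R_Z(\phi)=e^{-i\phi Z/2}$, the gate $R_Z(2\pi\alpha_j)$ has this form.

**Definition 3 (PQC-induced concept class).** *Given an initial state $|\psi_0\rangle$ and an observable $O$ with $\|O\|\le1$, let*

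$$f_\alpha(x)=\langle\psi_0|U_\alpha(x)^\dagger OU_\alpha(x)|\psi_0\rangle,\qquad\mathcal C=\{f_\alpha:\alpha\in\mathbb T^d\}.$$

*The circuit has spectrum in $\Gamma$ if, for each $x$, the map $\alpha\mapsto f_\alpha(x)$ is a linear combination of the functions $e(\omega\cdot\alpha)$ with $\omega\in\Gamma$.*

**Definition 4 (Covering Number).** *$\mathcal N(\mathcal C,\|\cdot\|,\varepsilon)$ is the least number of closed balls of radius $\varepsilon$, with arbitrary centres, that cover $\mathcal C$.*

A net in the supremum norm is an $L^2$-net for every input distribution. The two parts of Theorem 1 therefore match in both norms.

### 2.2 Additive dimension

Additive dimension is subadditive under unions and invariant under dilation. Since $\Gamma[2^{-j}\varepsilon]$ is a union of $j+1$ dilates of $\Gamma[\varepsilon]$, we have

$$\dim_{2^{-j}\varepsilon}\Gamma\le(j+1)\dim_\varepsilon\Gamma,\qquad \dim\Gamma\le\dim_\varepsilon\Gamma\le\log(2/\varepsilon)\dim\Gamma.\tag{1}$$

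We also use *Riesz products*. If $\lambda_1,\dots,\lambda_q$ are dissociated and $a_1,\dots,a_q\in[-1,1]$, then

$$\int_{\mathbb T^d}\prod_{i=1}^q\bigl(1+a_i\cos(2\pi\lambda_i\cdot h)\bigr)\,d\mu(h)=1.\tag{2}$$

Indeed, no nonempty signed sum of the $\lambda_i$ vanishes, so only the constant term of the expanded product contributes.

### 2.3 Lattices

A *lattice* $S$ is a discrete subgroup of $\mathbb R^m$, of any rank. Its determinant $\det S$ is its covolume in its span, with $\det\{0\}=1$. Its dual $S^*$ and its covering radius are also taken within its span. We use three standard facts.

**(L1)** Any two sublattices $S,S'$ of a lattice satisfy (see [Gra84])

$$\det(S+S')\det(S\cap S')\le\det S\,\det S'.$$

**(L2)** Let $E\subseteq\mathbb R^m$ be a subspace spanned by integer vectors, and let $P$ be the orthogonal projection onto $E^\perp$. Then $P\mathbb Z^m$ and $\mathbb Z^m\cap E^\perp$ are dual lattices, and

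$$\det(\mathbb Z^m\cap E^\perp)=\det(\mathbb Z^m\cap E)=1/\det(P\mathbb Z^m).$$

**(L3)** The *Voronoi cell* of a lattice $\Lambda$,

$$\{v\in\operatorname{span}\Lambda:\ |u\cdot v|\le|u|^2/2\ \text{ for all }u\in\Lambda\},$$

is a symmetric convex body of volume $\det\Lambda$.

The one deep result we need concerns *stable* lattices. These have determinant 1, and all their sublattices have determinant at least 1. Regev and Stephens-Davidowitz [RS24, Section 6] derived the following theorem from the slicing conjecture, which Klartag and Lehec [KL24] later proved.

**Theorem 5 ([RS24], [KL24]).** *There is an absolute constant $C_0$ such that every stable lattice of rank $r$ has covering radius at most $C_0\sqrt r$.*

**Corollary 6.** *There is an absolute constant $K\ge1$ with the following property. Let $\Lambda$ be a lattice of rank at most $m$ whose sublattices all have determinant at least 1. Then*

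*(i) $\Lambda$ has at most $K^m$ vectors of length at most $\sqrt m$;*

*(ii) $\Lambda^*$ has covering radius at most $K\sqrt m$.*

*Proof.* By [ERS22, Proposition 2.2], there is an invertible linear contraction $F$ of $\operatorname{span}\Lambda$ such that $F\Lambda$ is stable.

The Voronoi cells of $F\Lambda$ have volume 1 and disjoint interiors. By Theorem 5, the cells centred at points $Fu$ with $|u|\le\sqrt m$ lie in a ball of radius $(1+C_0)\sqrt m$. In any dimension, a ball of radius $\rho$ has volume at most $e^{\pi\rho^2}$, because $\int e^{-\pi|v|^2}dv=1$. This proves (i).

The dual of a stable lattice is stable, and $\Lambda^*$ is the image of $(F\Lambda)^*$ under the contraction $F^{\mathsf T}$. Theorem 5 now gives (ii). □

## 3 A Lattice Model of the Spectrum

Fix a spectrum $\Gamma$ and an integer $T\ge2K$. Let $q=\dim\Gamma$.

### 3.1 Independent Tuples

Dissociativity forbids individual relations with small coefficients. We replace it by a condition on whole lattices of relations.

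**Definition 7 ($T$-independence).** *The relation lattice of a tuple $W=(w_1,\dots,w_m)$ of elements of $\Gamma$ is*

$$R(W)=\Bigl\{r\in\mathbb Z^m:\ \sum_ir_iw_i=0\Bigr\}.$$

*The tuple is $T$-independent if $\det S\ge T^{\operatorname{rk}S}$ for every sublattice $S\subseteq R(W)$.*

A single nonzero frequency is $T$-independent, and so is every subtuple of a $T$-independent tuple.

**Lemma 8.** *Every $T$-independent tuple has length $m\le4q\log(2T)$.*

*Proof.* Corollary 6(i), applied to $T^{-1}R(W)$, shows that $R(W)$ has at most $K^m$ points in $[-T,T]^m$. Hence the map $a\mapsto\sum_ia_iw_i$ on $\{0,\dots,T\}^m$ has fibres of size at most $K^m$. It therefore takes at least $2^m$ values.

These values are the subset sums of the sequence $v_1,\dots,v_{Tm}$ that lists each $w_i$ exactly $T$ times. We bound their number by a standard shattering argument. For each value, choose the index set $I$ that represents it and has the least weight $\sum_{i\in I}2^i$. Let $\mathcal I$ be the family of chosen sets.

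Suppose $\mathcal I$ shatters an index set $J$. We claim that the terms indexed by $J$ have distinct subset sums. Otherwise there are disjoint sets $J_+,J_-\subseteq J$ with equal sums, where $J_+$ has strictly larger weight. Choose $I\in\mathcal I$ with $I\cap J=J_+$. Then $(I\setminus J_+)\cup J_-$ represents the same value as $I$ with smaller weight, a contradiction.

Thus $|J|\le q$, and the Sauer–Shelah lemma gives

$$2^m\le|\mathcal I|\le\sum_{i\le q}\binom{Tm}{i}\le(2T)^q\Bigl(1+\frac1{2T}\Bigr)^{Tm}\le(2T)^qe^{m/2}.$$

The lemma follows because $1-\tfrac12\log e>\tfrac14$. □

### 3.2 The Construction

Let $W=(w_1,\dots,w_m)$ be a longest $T$-independent tuple, and write $R=R(W)$. Appending any frequency to $W$ creates a relation that is short modulo some subspace. The key point is that one subspace works for all frequencies.

**Proposition 9 (Short Representatives).** *There is a subspace $E\subseteq\operatorname{span}R$, spanned by integer vectors, with $\det(\mathbb Z^m\cap E)\le T^{2m}$ and the following property. For every $\omega\in\Gamma$ there are an integer $1\le k<T$ and a vector $r\in\mathbb Z^m$ such that*

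$$k\omega=\sum_{i=1}^mr_iw_i\qquad\text{and}\qquad\operatorname{dist}(r,E)<T.$$

*Proof.* Choose a sublattice $S_0\subseteq R$ minimizing

$$\det S_0\,/\,T^{2\operatorname{rk}S_0},$$

as in the construction of the canonical filtration [Gra84]. The minimum exists because squared determinants of integer lattices are positive integers. Put $E=\operatorname{span}S_0$. Comparison with the zero lattice gives

$$\det(\mathbb Z^m\cap E)\le\det S_0\le T^{2m}.$$

Fix $\omega\in\Gamma$. The tuple $(W,\omega)$ is not $T$-independent. Its relation lattice therefore has a sublattice $S'\subseteq\mathbb Z^{m+1}$ with $\det S'<T^{\operatorname{rk}S'}$. Let $S$ consist of the vectors of $S'$ with last coordinate zero. We regard $S$ as a sublattice of $R$ and write $s=\operatorname{rk}S$.

Since $W$ is $T$-independent, $S'\ne S$. Hence $S'=S\oplus\mathbb Z(-r,k)$ for some $r\in\mathbb Z^m$ and some integer $k\ge1$. In particular, $k\omega=\sum_ir_iw_i$, and

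$$\det S\cdot\sqrt{k^2+\operatorname{dist}(r,\operatorname{span}S)^2}=\det S'<T^{s+1}.$$

Using $\det S\ge T^s$ and $k\ge1$, we obtain

$$k<T,\qquad\operatorname{dist}(r,\operatorname{span}S)<T,\qquad\det S<T^{s+1}.\tag{3}$$

It remains to show that $S\subseteq E$. Let

$$j=\operatorname{rk}(S+S_0)-\operatorname{rk}S_0=s-\operatorname{rk}(S\cap S_0).$$

Then

$$T^{2j}\le\frac{\det(S+S_0)}{\det S_0}\le\frac{\det S}{\det(S\cap S_0)}<\frac{T^{s+1}}{T^{s-j}}=T^{j+1}.$$

The first inequality is the minimality of $S_0$, and the second is (L1). The third uses (3) and the $T$-independence of $W$. Thus $j=0$, which means that $S\subseteq E$. □

## 4 A Volume Bound for Bohr Sets

There may be exponentially many short representatives, so we cannot afford to impose their constraints one at a time. The Voronoi cell controls all of them at once, and its volume is known exactly.

**Proposition 10.** *Let $m$ be the length of a longest $T$-independent tuple in $\Gamma$. Then*

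$$(8\,T!\,T^6)^{-m}\le\mu(B(\Gamma,1/8))\le2^{-q/2}.$$

*Proof.* For the upper bound, apply (2) to a largest dissociated subset of $\Gamma$, with every $a_i=1$. The integrand is nonnegative, and on $B(\Gamma,1/8)$ it is at least $(1+1/\sqrt2)^q\ge2^{q/2}$.

For the lower bound, take $W$ and $E$ as in Proposition 9. Let $P$ be the orthogonal projection onto $V=E^\perp$, and put $\Lambda=P\mathbb Z^m$. By (L2),

$$\Lambda^*=\mathbb Z^m\cap V,\qquad\Delta:=\det\Lambda^*=1/\det\Lambda\le T^{2m}.$$

For $\beta\in\mathbb R^d$, define

$$y(\beta)=(w_1\cdot\beta,\dots,w_m\cdot\beta).$$

This vector is orthogonal to $R$, so it lies in $V$. Moreover, $y(\mathbb Z^d)\subseteq\Lambda^*$. Hence $y$ induces a continuous homomorphism from $\mathbb T^d$ to the torus $H=V/\Lambda^*$.

Let $\mathcal V$ be the Voronoi cell of $\Lambda$, and set $M=T!$ and $t=1/(8MT^2)$. We claim that $t\mathcal V$ maps injectively into $H$. Suppose two of its points differ by $z\in\Lambda^*$. Then $z\in2t\mathcal V$. For each standard basis vector $\mathbf e_i$ we have $P\mathbf e_i\in\Lambda$, so (L3) gives

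$$|z_i|=|P\mathbf e_i\cdot z|\le t|P\mathbf e_i|^2<1.$$

Since $z$ is an integer vector, $z=0$.

The image $Q$ of $t\mathcal V$ in $H$ therefore has normalized volume

$$t^{\dim V}\Delta^{-2}\ge(8\,T!\,T^6)^{-m}.$$

By averaging over all translates of $Q$, we find one whose preimage $G\subseteq\mathbb T^d$ has at least this measure.

Let $\beta,\beta'\in G$. Then $y(\beta-\beta')\in v+\Lambda^*$ for some $v\in2t\mathcal V$. Given $\omega\in\Gamma$, take $k$ and $r$ from Proposition 9. Modulo 1,

$$k\,\omega\cdot(\beta-\beta')\equiv r\cdot y(\beta-\beta')\equiv r\cdot v=Pr\cdot v.$$

The vector $Pr$ belongs to $\Lambda$ and has length less than $T$. Thus $|Pr\cdot v|\le tT^2$ by (L3). Multiplying by the integer $M/k$ gives

$$\|\omega\cdot M(\beta-\beta')\|_{\mathbb T}\le MtT^2=1/8.$$

So a translate of $G$ lies in the preimage of $B(\Gamma,1/8)$ under $h\mapsto Mh$. Taking preimages under this map preserves $\mu$. Hence $\mu(B(\Gamma,1/8))\ge\mu(G)$. □

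*Proof of Theorem 2.* Take $T=\lceil2K\rceil$. Lemma 8 and Proposition 10 give an absolute constant $C$ such that every spectrum $\Gamma'$ satisfies

$$2^{-C\dim\Gamma'}\le\mu(B(\Gamma',1/8))\le2^{-(\dim\Gamma')/2}.\tag{4}$$

We claim that

$$B(\Gamma[\eta],1/8)\subseteq B(\Gamma,\eta)\subseteq B(\Gamma[8\eta],1/8).$$

The second inclusion is the triangle inequality. For the first, let $J$ be the largest integer with $2^J\le1/\eta$. We have $\|2\theta\|_{\mathbb T}=2\|\theta\|_{\mathbb T}$ whenever $\|\theta\|_{\mathbb T}\le1/4$. So if $\|2^i\theta\|_{\mathbb T}\le1/8$ for all $0\le i\le J$, then $\|\theta\|_{\mathbb T}\le2^{-J}/8\le\eta$.

Now apply (4) to $\Gamma[\eta]$ and $\Gamma[8\eta]$, and use $\dim_\eta\Gamma\le4\dim_{8\eta}\Gamma$ from (1). The final assertion of the theorem also follows from (1). □

## 5 A Cover Lower Bound for the Frequency-Probe Family

The following family and its distance formula are adapted from the signed-probe family of [San26].

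**Definition 11 (Frequency-Probe Family).** *Let $\omega_1,\dots,\omega_{2^k}\in\Gamma$, with the indices identified with $\{0,1\}^k$. For $(u,b)\in\{0,1\}^k\times\{0,1\}$, define*

$$f_\alpha(u,b)=\cos\Bigl(2\pi\,\omega_u\cdot\alpha+\frac{\pi b}2\Bigr).$$

This family has spectrum in $\Gamma$. If $\Gamma\subseteq[-L,L]^d$, it is realized on two qubits with $L$ uses of each parameter, as follows.

Start in $|+\rangle|0\rangle$. Conjugate each gate $R_Z(2\pi\alpha_j)\otimes I$ by the identity, by $X\otimes I$, or by SWAP. Up to a global phase, this rotates the first qubit by $2\pi\alpha_j$, $-2\pi\alpha_j$, or $0$. Choose these fixed gates according to $u$ so that the total angle is $2\pi\omega_u\cdot\alpha$. Finally, apply $R_Z(\pi b/2)$ to the first qubit and measure $X\otimes I$.

**Proposition 12.** *For $0<\varepsilon\le1/8$, some frequency-probe family $\mathcal C$ satisfies $\mathcal N(\mathcal C,L^2,\varepsilon)\ge2^{D/3}$, where $D=\dim_{8\varepsilon}\Gamma$.*

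*Proof.* Choose dissociated vectors $\lambda_u=2^{i_u}\omega_u$ for $1\le u\le D$, with $\omega_u\in\Gamma$ and $1\le 2^{i_u}\le1/(8\varepsilon)$. Pad the list $(\omega_u)$ with arbitrary elements of $\Gamma$ to a length $2^k<2D$.

Let $h=\alpha-\beta$. Summing over $b$, and then using $|e(\ell\theta)-1|\le\ell\,|e(\theta)-1|$ for positive integers $\ell$, we get

$$\|f_\alpha-f_\beta\|_{L^2}^2=\frac1{2^{k+1}}\sum_{u=1}^{2^k}|e(\omega_u\cdot h)-1|^2\ge\frac{32\varepsilon^2}D\sum_{u=1}^D\bigl(1-\cos(2\pi\lambda_u\cdot h)\bigr).$$

If $f_\alpha$ and $f_\beta$ lie in a common ball of radius $\varepsilon$, the last sum is therefore at most $D/8$.

By concavity, $\log(1+c/2)\ge\log\frac32-\frac{1-c}2\log3$ for $c\in[-1,1]$. For such $h$ it follows that

$$\log\prod_{u=1}^D\Bigl(1+\tfrac12\cos(2\pi\lambda_u\cdot h)\Bigr)\ge D\Bigl(\log\frac32-\frac{\log3}{16}\Bigr)\ge\frac D3.$$

By (2), the parameters covered by any one ball have measure at most $2^{-D/3}$. □

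## 6 Proof of the Main Theorem

To pass from frequencies to circuit outputs, we use a classical form of Bernstein's inequality. Its constant does not depend on the number of frequencies.

**Lemma 13.** *There is an absolute constant $C_1$ such that, for $0<\eta\le1/4$, every PQC with spectrum in $\Gamma$ satisfies*

$$\sup_x|f_{\alpha+h}(x)-f_\alpha(x)|\le C_1\eta\qquad\text{for all }\alpha\in\mathbb T^d,\ h\in B(\Gamma,\eta).$$

*Proof.* Fix $x$, and put $g(j)=f_{\alpha+jh}(x)$ for $j\in\mathbb Z$. Then $|g|\le1$, and $g$ is a linear combination of sequences $e(j\theta)$ with $|\theta|\le\eta$.

Fix a Schwartz function $\varphi$ whose Fourier transform equals 1 on $[-1,1]$ and vanishes outside $[-2,2]$. Let $\kappa(j)=\eta\varphi(\eta j)$. Poisson summation gives $\sum_j\kappa(j)e(j\theta)=1$ for $|\theta|\le\eta$. Hence $g(\ell)=\sum_j\kappa(j-\ell)g(j)$ for every integer $\ell$, and

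$$|g(1)-g(0)|\le\sum_j|\kappa(j-1)-\kappa(j)|\le\eta\int_{\mathbb R}|\varphi'|.\qquad\square$$

*Proof of Theorem 1.* Part (b) follows from Proposition 12 and the inequality $\dim_\varepsilon\Gamma\le4\dim_{8\varepsilon}\Gamma$.

For (a), fix an integer $j\ge0$ with $2^j\ge C_1$. Put $\eta=2^{-j}\varepsilon$ and $p=\mu(B(\Gamma,\eta/4))$. By Theorem 2 and (1),

$$1/p\le2^{O(\dim_\varepsilon\Gamma)}.$$

Equip $\mathbb T^d$ with the pseudometric $\max_{\omega\in\Gamma}\|\omega\cdot(\alpha-\beta)\|_{\mathbb T}$. Let $A$ be a maximal set whose pairwise distances exceed $\eta/2$. The sets $\beta+B(\Gamma,\eta/4)$ with $\beta\in A$ are disjoint, so $|A|\le1/p$. Every parameter vector is within $\eta/2$ of $A$. By Lemma 13, $A$ gives an ε-net for every PQC with spectrum in $\Gamma$.

Now draw $N$ independent uniform points. They meet all the sets $\beta+B(\Gamma,\eta/4)$, except with probability at most $p^{-1}e^{-pN}$. This is at most $\delta$ once $N\ge p^{-2}\log(2/\delta)$. When they do, every parameter vector is within $\eta$ of a sampled point, and Lemma 13 applies again. □

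## 7 Consequences for Learning

Let $q=\dim\Gamma$. For a distribution on examples $(x,y)\in\mathcal X\times[-1,1]$, put $\operatorname{err}(\alpha)=\mathbf E|f_\alpha(x)-y|$. Write $\widehat{\operatorname{err}}(\alpha)$ for the corresponding average over a training set.

**Corollary 14 (Generalization).** *For every PQC with spectrum in $\Gamma$ and $N$ independent examples,*

$$\mathbf E\sup_\alpha|\operatorname{err}(\alpha)-\widehat{\operatorname{err}}(\alpha)|=O\bigl(\sqrt{q/N}\bigr).$$

*For $N\ge q$, some such PQC and some distribution make the left-hand side at least $\frac1{16}\sqrt{q/N}$.*

*Proof.* By Theorem 1 and (1), the logarithm of the covering number in the supremum norm is $O(q\log(2/\varepsilon))$. Dudley's inequality [Ver18, Chapter 8] gives the upper bound.

For the lower bound, take dissociated $\lambda_1,\dots,\lambda_q\in\Gamma$ and probe inputs $x_i$ with $f_\alpha(x_i)=\cos(2\pi\lambda_i\cdot\alpha)$. Choose $i$ uniformly, and let $y$ be an independent uniform sign. If $Y_i$ is the sum of the training labels at $x_i$, then

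$$\operatorname{err}(\alpha)-\widehat{\operatorname{err}}(\alpha)=\frac1N\sum_iY_i\cos(2\pi\lambda_i\cdot\alpha).$$

Choose signs $\sigma_i$ with $\sigma_iY_i=|Y_i|$, and average over $\alpha$ using the density in (2) with $a_i=\sigma_i/2$. The mean of $\cos(2\pi\lambda_j\cdot\alpha)$ is a sum over the representations of $\lambda_j$ as a signed sum of distinct $\lambda_i$. A representation of length $\ell$ contributes $\pm4^{-\ell}$. The only one with $\ell\le1$ contributes $\sigma_j/4$.

The same expansion with all $a_i=1$ shows that $\sum2^{-\ell}\le1$. So the representations with $\ell\ge2$ contribute at most $\frac14\cdot\frac12=\frac18$ in absolute value. The supremum over $\alpha$ is therefore at least $\sum_i|Y_i|/(8N)$.

Finally, $\mathbf EY_i^2=N/q$ and $\mathbf EY_i^4\le4(N/q)^2$. Hölder's inequality gives $\mathbf E|Y_i|\ge\frac12\sqrt{N/q}$. □

A brute-force learner can thus draw $\varepsilon^{-O(q)}$ random parameter vectors and keep the best one on $O(q/\varepsilon^2)$ examples. With probability at least $2/3$, its error is within $O(\varepsilon)$ of the best in the class. It needs no information about the spectrum beyond an upper bound on $q$.

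In the other direction, every spectrum supports training problems that encode Max-Cut on a number of vertices proportional to $q$. The selection of nearly independent frequencies below is similar in spirit to [HY18].

**Proposition 15 (Training Encodes Max-Cut).** *For every $\eta>0$ there is $c_\eta>0$ with the following property. For every spectrum $\Gamma$ there is a three-qubit PQC with spectrum in $\Gamma$ such that every regular graph of positive degree on $m\le c_\eta q$ vertices yields a training set, with four examples per edge, satisfying*

$$\tau\le2\min_\alpha\widehat{\operatorname{err}}(\alpha)\le\tau+\eta.$$

*Here $\tau$ is the least fraction of edges left uncut by a bipartition.*

*Proof.* Take an integer $T\ge\max(2K,4\pi K/\eta)$. By the two bounds in Proposition 10, a longest $T$-independent tuple has length at least $c_\eta q$, where $1/c_\eta=2\log(8\,T!\,T^6)$. Let $W=(w_1,\dots,w_m)$ consist of its first $m$ entries. Write $c_i=\cos(2\pi w_i\cdot\alpha)$ and $s_i=\sin(2\pi w_i\cdot\alpha)$.

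A third qubit in the state $|+\rangle$, controlling the fixed gates, lets the circuit of Section 5 output the average of any two probes. For each edge $\{i,j\}$, include two examples with output $(c_i+c_j)/2$, one with output $-s_i$, and one with output $-s_j$. Give them all the label 0. Then

$$2\,\widehat{\operatorname{err}}(\alpha)=\tfrac12\,\mathbf E_{\{i,j\}}\bigl[\,|c_i+c_j|+|s_i|+|s_j|\,\bigr].$$

Let $z_i\in\{\pm1\}$ be the sign of $c_i$. Since $|c_i-z_i|\le|s_i|$, this expression is at least $\frac12\mathbf E|z_i+z_j|\ge\tau$.

Conversely, let $z\in\{\pm1\}^m$ be an optimal bipartition, and put $\theta_i=(1-z_i)/4$. The vectors $(w_i\cdot\alpha)_i$ with $\alpha\in\mathbb R^d$ fill the orthogonal complement of $R(W)$. By (L2), the projection of $\mathbb Z^m$ onto $\operatorname{span}R(W)$ is $R(W)^*$. Its covering radius is at most $K\sqrt m/T$ by Corollary 6(ii). Hence some $\alpha$ satisfies

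$$\frac1m\sum_i\|w_i\cdot\alpha-\theta_i\|_{\mathbb T}\le K/T.$$

Both $|c_i-z_i|$ and $|s_i|$ are at most $2\pi\|w_i\cdot\alpha-\theta_i\|_{\mathbb T}$. Since the graph is regular, $2\,\widehat{\operatorname{err}}(\alpha)\le\tau+4\pi K/T$. □

Under the Gap Exponential Time Hypothesis [Din16], approximating Max-Cut on regular graphs to a small enough constant accuracy requires classical time $2^{\Omega(m)}$. Proposition 15 is thus conditional evidence that, for fitting parameters to arbitrary labels at fixed accuracy, the exponent $O(q)$ of random search is optimal.

## 8 Conclusion

The worst-case covering number of PQCs with spectrum $\Gamma$ is $2^{\Theta(\dim_\varepsilon\Gamma)}$, in both the $L^2$ and the supremum norm. This settles the question of [San26] and identifies the spectra for which the conjecture of [BRGD25] holds.

The result also explains why efficient learning can coexist with large covers. Regression on Fourier coefficients works with $|\Gamma|$ features, whereas a cover needs $2^{\Theta(\dim\Gamma)}$ elements in the worst case. One always has $|\Gamma|\le3^{\dim\Gamma}$, and the two quantities are superpolynomially far apart exactly when $\dim\Gamma/\log|\Gamma|$ is unbounded.

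Our characterization concerns the worst circuit with a given spectrum. An individual circuit can have a smaller cover, for example when most of its Fourier coefficients are tiny. It would be interesting to find a weighted version of additive dimension that captures this, and that also applies to Hamiltonian dynamics, where the spectrum need not be finite.
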